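# Worst-Case False Positives of Forward-Backward Selection with Early Dropping

Claude

*Autonomous unpublished manuscript*

## Abstract

Early dropping accelerates forward-backward selection by setting aside, until the next run, every variable that appears conditionally independent of the outcome. It has also been credited with reducing type I errors. We determine how far this can hold in the worst case. We consider likelihood-ratio tests at level $\alpha$ in faithful Gaussian Bayesian networks. The Markov blanket has at most $k\ge2$ variables, and the correlation matrix of the predictors has smallest eigenvalue at least $\lambda\in(0,1)$. With $k$ and $\lambda$ fixed, we let the sample size grow, then the number $p$ of predictors, and finally let $\alpha\to0$. The worst-case expected fraction of falsely selected variables is $\alpha^{1+o(1)}$ without early dropping, but $\alpha^{\lambda+o(1)}$ with it, for every positive number of additional runs. At the Bonferroni level, early dropping can return $p^{1-\lambda-o(1)}$ false positives on a network where the standard algorithm usually returns none. The proof shows that $\alpha^{\lambda+o(1)}$ is also the worst-case rate of classical backward selection on pure noise. Applying the standard algorithm to the output of early dropping restores the exponent $1$.

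## 1 Introduction

Feature selection is often used to discover which variables carry information about an outcome. The natural target is then the Markov blanket, a minimal set given which the outcome is independent of all other variables. Every selected variable outside the blanket is a false discovery, so one would like the significance level of a stepwise method to control their number.

Borboudakis and Tsamardinos (2017) introduced **Forward-Backward Selection with Early Dropping** ($\mathrm{FBED}^K$), a faster variant of forward-backward selection (FBS) that makes up to $K$ additional runs. The heuristic also underlies the parallel algorithm of Tsamardinos et al. (2017). With an independence oracle, $\mathrm{FBED}^1$ finds the blanket in every faithful Bayesian network. With real tests, its authors argue that early dropping reduces multiple testing. They note that $\mathrm{FBED}^0$ selects at most about $\alpha p$ of $p$ irrelevant variables on average, and they report similar behavior for $\mathrm{FBED}^1$ in simulations with independent predictors. This suggests a stronger theorem, in which $\mathrm{FBED}^1$ returns the blanket together with roughly $\alpha p$ other variables at most. We show that this is false, and we find the best exponent that can replace it.

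That data-driven selection makes noise look significant is well known (Freedman, 1983; Mundry and Nunn, 2009). The closest lower bounds we know are those of Berk et al. (2013) and Bachoc et al. (2018). They construct designs in which a submodel made of large noise coordinates inflates one test statistic, and we borrow this source of inflation. In their setting an adversary chooses the submodel. Here all statistics of the submodel must be inflated at once, and a prescribed greedy rule must arrive at it.

On the positive side, Zhang (2011) proves recovery for an adaptive forward-backward algorithm whose threshold is inversely proportional to a smallest sparse eigenvalue. Ament and Gomes (2021) bound the noise that backward selection tolerates in terms of the smallest singular value. These are sufficient conditions. We are not aware of an earlier determination of the false positive exponent of backward selection or of $\mathrm{FBED}^K$.

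Our results concern Gaussian data and linear-regression tests in the sample limit, with the smallest eigenvalue of the predictors' correlation matrix at least a fixed $\lambda\in(0,1)$. In Section 3 we show the following as $\alpha\to0$.

- (a) Backward selection retains, in the worst case, a fraction $\alpha^{\lambda+o(1)}$ of pure noise variables.
- (b) On faithful networks with blankets of size at most a fixed $k\ge2$, the worst-case false positive rate is $\alpha^{\lambda+o(1)}$ for $\mathrm{FBED}^K$ with $1\le K\le\infty$. For FBS it is $\alpha^{1+o(1)}$.
- (c) On the same class, running FBS on the output of $\mathrm{FBED}^K$ gives the rate $\alpha^{1+o(1)}$.

## 2 Notation and Preliminaries

The outcome is $T$, the set of $p$ predictors is $\mathbf V$, and there are $n$ independent samples. Bold letters denote sets of variables. Throughout, $(T,\mathbf V)$ is Gaussian with a nonsingular covariance matrix.

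### 2.1 Statistical Tests

Let $\mathrm{RSS}(\mathbf S)$ be the residual sum of squares of the linear regression of $T$ on $\mathbf S$ and an intercept. The likelihood-ratio statistic of $V$ given $\mathbf S$ is
$$n\log\frac{\mathrm{RSS}(\mathbf S)}{\mathrm{RSS}(\mathbf S\cup V)}.$$
We call $V$ **significant** given $\mathbf S$ if this exceeds $t$, where $\Pr(\chi^2_1>t)=\alpha$. Standard tail estimates give $\alpha\le e^{-t/2}$, and $\alpha\asymp t^{-1/2}e^{-t/2}$ as $\alpha\to0$.

### 2.2 Stepwise Feature Selection

**Backward selection** repeatedly removes the variable with the smallest statistic given the other selected variables. It stops when all of them are significant.

**FBS** starts from the empty set and adds the variable with the largest statistic for as long as that variable is significant. It then applies backward selection.

A **run** of $\mathrm{FBED}^K$ starts with all unselected variables as candidates. Each iteration tests the candidates given the current set, drops those that are not significant, and selects the best of the others. The run ends when no candidate is left. The algorithm makes at most $K+1$ runs, stopping earlier if a run selects nothing, and then applies backward selection.

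### 2.3 Bayesian Networks and False Positives

A distribution is **faithful** to a directed acyclic graph if its conditional independencies are exactly the d-separations of the graph (Spirtes et al., 2000). For a nonsingular Gaussian distribution, the **Markov blanket** $\mathbf{MB}$ consists of the predictors with nonzero coefficients in the population regression of $T$ on $\mathbf V$. Under faithfulness, these are the parents, children and spouses of $T$.

Let $\mathcal P(p,k,\lambda)$ be the class of faithful distributions with $p$ predictors and $|\mathbf{MB}|\le k$ for which the correlation matrix of $\mathbf V$ has smallest eigenvalue at least $\lambda$.

**Definition 1.** Let algorithm $A$, used at level $\alpha$, return $\widehat{\mathbf S}$. Its **false positives** are the members of $\widehat{\mathbf S}\setminus\mathbf{MB}$. Their limiting expected number and their **worst-case rate** are
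$$\mathrm{FP}(A,P)=\limsup_{n\to\infty}\mathbb E_P|\widehat{\mathbf S}\setminus\mathbf{MB}|,\qquad \mathrm{Rate}(A)=\limsup_{p\to\infty}\ \sup_{P\in\mathcal P(p,k,\lambda)}\frac{\mathrm{FP}(A,P)}p .$$

By the **limiting probability** of an event we mean the $\liminf$ of its probability as $n\to\infty$, with $P$ and $\alpha$ fixed.

## 3 Multiple Testing under Early Dropping

The lower bound combines two effects. Backward selection can preserve much more noise than its level suggests. Early dropping can hand it every noise variable in the dataset, even when FBS would have selected none.

### 3.1 Backward Selection on Pure Noise

**Theorem 2.** *Fix $\lambda\in(0,1)$. In Definition 1, take the supremum instead over Gaussian distributions in which $T$ is independent of $\mathbf V$ and the correlation matrix of $\mathbf V$ has smallest eigenvalue at least $\lambda$. Then backward selection started from $\mathbf V$ has worst-case rate $\alpha^{\lambda+o(1)}$ as $\alpha\to0$.*

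**Proof.** See Appendix A. ∎

The construction has $\ell$ groups of $M$ variables. Each variable has a private component, carrying about a fraction $\lambda$ of its variance, and a component shared with its group. The shared components are nearly orthogonal, but their sum is nearly zero.

Suppose that from each group we keep the variable whose private component has the largest noise coordinate. Every remaining statistic is then about $2\log M/\lambda$. All of them are significant once $M$ is roughly $\alpha^{-\lambda}$, so a fraction of about $\alpha^\lambda$ of the variables survives.

The difficulty is to show that backward selection reaches this set. We prove that, on an event of sufficient probability, it first reaches a state in which every group has exactly one more positive than negative coefficient. From then on it removes variables in pairs of opposite sign, which leaves the desired variable in each group.

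### 3.2 Comparing $\mathrm{FBED}^K$ and FBS

#### 3.2.1 Lower Bound

Consider the network with edges
$$T\to C\leftarrow W,\qquad C\to X_j\leftarrow W\quad(1\le j\le p-2),\qquad X_i\to X_j\quad(i<j).\tag{1}$$
The blanket is $\{C,W\}$. If the edges from $C$ and $W$ to the $X_j$ are weak, FBS selects $C$ and then $W$. Early dropping discards $W$, which is marginally independent of $T$. Every $X_j$ then stays informative throughout the first run and is selected. The second run recovers $W$, and the backward phase faces the situation of Theorem 2.

**Theorem 3.** *For all $\lambda,\varepsilon\in(0,1)$ there is $\alpha_0>0$ with the following property. If $\alpha\le\alpha_0$ and $p\ge\alpha^{-\lambda-\varepsilon}$, then there is $P\in\mathcal P(p,2,\lambda)$ such that:*

1. *for every $1\le K\le\infty$, $\mathrm{FBED}^K$ returns at least $p\,\alpha^{\lambda+\varepsilon}$ false positives with limiting probability at least $1-\varepsilon$;*
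2. *FBS returns exactly $\mathbf{MB}$ with limiting probability at least $1-\alpha p$.*

**Proof.** See Appendix A. ∎

These false positives are type I errors in the strict sense. Each is independent of $T$ given the rest of the output.

#### 3.2.2 Upper Bounds

Let $\mathrm{FBED}^K_+$ be the algorithm that runs $\mathrm{FBED}^K$ and then runs FBS from the empty set, with the first output as its only candidates. Both stages use the same data and level. If the first output has $s$ variables, the second stage costs $O(s^2)$ tests.

**Theorem 4.** *Let $k\ge1$, $\lambda\in(0,1)$, $P\in\mathcal P(p,k,\lambda)$, $1\le K\le\infty$ and $t>1/\lambda$. Each of $\mathrm{FBED}^K$, $\mathrm{FBED}^K_+$ and FBS returns a superset of $\mathbf{MB}$ with limiting probability one. Moreover,*
$$\mathrm{FP}(\mathrm{FBED}^K,P)\le5p\sqrt{\lambda t}\,e^{-\lambda t/2},$$
*and for $A\in\{\mathrm{FBS},\mathrm{FBED}^K_+\}$,*
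$$\mathrm{FP}(A,P)\le5p\sqrt t\,e^{-t/2}+\frac{tk^2}{2\lambda}\log\frac k\lambda .$$

**Proof.** See Appendix A. ∎

#### 3.2.3 Rates and Significance Levels

The lower and upper bounds have the same exponent.

**Corollary 5.** *Fix $k\ge2$, $\lambda\in(0,1)$ and $1\le K\le\infty$. As $\alpha\to0$,*
$$\mathrm{Rate}(\mathrm{FBED}^K)=\alpha^{\lambda+o(1)},\qquad\mathrm{Rate}(\mathrm{FBS})=\alpha^{1+o(1)},\qquad\mathrm{Rate}(\mathrm{FBED}^K_+)=\alpha^{1+o(1)}.$$

**Corollary 6.** *Fix $k,\lambda,K$ as above and constants $\kappa,c>0$. Let $\alpha=cp^{-\kappa}$ and $p\to\infty$.*

1. *If $\kappa>1/\lambda$, the limiting probability that $\mathrm{FBED}^K$ returns exactly $\mathbf{MB}$ tends to one, uniformly over $\mathcal P(p,k,\lambda)$.*
2. *If $\kappa<1/\lambda$, there are $P_p\in\mathcal P(p,2,\lambda)$ on which $\mathrm{FBED}^K$ returns at least $p^{1-\kappa\lambda-o(1)}$ false positives, with limiting probability tending to one. On $P_p$, FBS returns exactly $\mathbf{MB}$ with limiting probability at least $1-\alpha p$.*

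**Proof.** See Appendix A. ∎

For example, take $\lambda=1/2$ and the Bonferroni level $\alpha=0.05/p$. On $P_p$, FBS is exactly right with limiting probability at least $95\%$, while $\mathrm{FBED}^1$ returns at least $p^{1/2-o(1)}$ false positives. Excluding this requires a level of about $p^{-2}$.

### 3.3 Discussion

The results leave intact the oracle theorems of Borboudakis and Tsamardinos, as well as their bound for $\mathrm{FBED}^0$ when no predictor is relevant. We have left out $\mathrm{FBED}^0$ because it can miss spouses, so its extra variables need not be type I errors.

The lower bound is asymptotic and concerns the worst case. Its constants are large, and it makes no claim about $\alpha=0.05$ or about a particular sample size. It also uses the absence of a bound on the largest eigenvalue, which in our construction grows as $\alpha\to0$.

Our description of a run follows the worked example in the original paper, where a variable is dropped by the test made before the current selection. The pseudocode there can also be read as testing after the selection. Under that reading the upper bounds are unchanged, and the lower bound holds with a blanket of size three. One adds to (1) a parent of $T$ strong enough to be selected first, and weakens the edges into $C$ to preserve the eigenvalue bound. The spouse $W$ is independent of $T$ given that parent, so it is still dropped.

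## 4 Conclusion

For faithful Gaussian networks with bounded blankets, in the sample limit, we determined the exponent of the worst-case false positive rate of early dropping. It equals the lower bound $\lambda$ on the eigenvalues of the predictors' correlation matrix, whereas standard forward-backward selection has exponent $1$. One dropped spouse is enough to cause the loss, and further runs do not remove it. A final application of FBS to the selected variables does.

## Appendix A. Proofs

We first reduce the sample limit to a Gaussian projection problem. Let $x_1,\dots,x_m$ be linearly independent vectors with Gram matrix $\Sigma$, and let $y$ be a standard Gaussian vector in the ambient space. For $\mathbf S\subseteq\{1,\dots,m\}$, let $F(\mathbf S)$ be the squared norm of the projection of $y$ on the span of $\{x_j:j\in\mathbf S\}$. Equivalently,
$$F(\mathbf S)=z_{\mathbf S}^\top\Sigma_{\mathbf S}^{-1}z_{\mathbf S},\qquad z_j=\langle x_j,y\rangle,\qquad z\sim N(0,\Sigma).$$
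Rescaling the $x_j$ does not change $F$.

Let $b=\Sigma_{\mathbf S}^{-1}z_{\mathbf S}$ be the least-squares coefficients. The **cost** of $j\in\mathbf S$ is
$$F(\mathbf S)-F(\mathbf S\setminus j)=b_j^2\big/(\Sigma_{\mathbf S}^{-1})_{jj}.\tag{2}$$
The **elimination path** starts from all indices and removes one of least cost until none is left. We write $\mathrm{BS}(F)$ for the first set on this path in which all costs exceed $t$.

Almost surely no coefficient vanishes, no two costs in a set are equal, and no cost equals $t$. Indeed, each of these conditions is the zero set of a nonzero polynomial in $y$. Hence $\mathrm{BS}$ is almost surely locally constant at $F$. Writing $z=\Sigma^{1/2}\xi$ with a fixed standard Gaussian $\xi$ then shows that the law of $\mathrm{BS}(F)$ is continuous in $\Sigma$.

**Lemma 7.** *Let $\sigma^2(\mathbf S)=\operatorname{Var}(T\mid\mathbf S)$. The following hold as $n\to\infty$.*

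1. *With probability tending to one, every $V$ that is dependent with $T$ given $\mathbf S$ is significant given $\mathbf S$, and $\sigma^2(\mathbf S)<\sigma^2(\mathbf S')$ implies $\mathrm{RSS}(\mathbf S)<\mathrm{RSS}(\mathbf S')$. This holds simultaneously for all $V,\mathbf S,\mathbf S'$.*
2. *The variables*
$$F_n(\mathbf S)=n\log\frac{\mathrm{RSS}(\mathbf{MB})}{\mathrm{RSS}(\mathbf{MB}\cup\mathbf S)},\qquad\mathbf S\subseteq\mathbf V\setminus\mathbf{MB},$$
*converge jointly in law to $F$, with $\Sigma=\operatorname{Cov}(\mathbf V\setminus\mathbf{MB}\mid\mathbf{MB})$. Consequently, $\mathrm{BS}(F_n)$ converges in law to $\mathrm{BS}(F)$.*

**Proof.** There are finitely many sets, and $\mathrm{RSS}(\mathbf S)/n\to\sigma^2(\mathbf S)$ almost surely for each. This gives part 1.

For part 2, let $\epsilon$ be the vector of population regression errors of $T$ on $\mathbf{MB}$. It is independent of the predictors, and its entries have variance $\sigma^2=\sigma^2(\mathbf{MB})$. Let the columns of $\tilde X$ be the sample residuals of the other predictors on $\mathbf{MB}$ and the intercept. Given the predictors, $z_n=\tilde X^\top\epsilon/(\sigma\sqrt n)$ is centered Gaussian with covariance $\Sigma_n=\tilde X^\top\tilde X/n$, and $\Sigma_n\to\Sigma$. Finally,
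$$\mathrm{RSS}(\mathbf{MB})-\mathrm{RSS}(\mathbf{MB}\cup\mathbf S)=\sigma^2z_{n,\mathbf S}^\top\Sigma_{n,\mathbf S}^{-1}z_{n,\mathbf S}.$$
Expanding the logarithm gives the joint convergence. The last claim follows from the continuous mapping theorem. ∎

The next lemma is the usual chi-square union bound of model selection.

**Lemma 8.** *For $u>1$ and $u_0\ge0$, let $N_{u,u_0}(F)=\max\{|\mathbf S|:F(\mathbf S)\ge u|\mathbf S|-u_0\}$. Then*
$$\mathbb E N_{u,u_0}(F)\le u_0/2+5m\sqrt u\,e^{-u/2}.$$

**Proof.** Put $\rho=\sqrt u\,e^{(1-u)/2}$. Since $F(\mathbf S)\sim\chi^2_{|\mathbf S|}$, Chernoff's bound with parameter $(1-1/u)/2$ gives
$$\Pr\big(F(\mathbf S)\ge u|\mathbf S|-u_0\big)\le e^{u_0/2}\rho^{|\mathbf S|}.$$
Summing over $\mathbf S$ with weights $e^{|\mathbf S|}$ yields $\mathbb Ee^{N_{u,u_0}}\le e^{u_0/2}(1+e\rho)^m$. Now apply Jensen's inequality and $e^{3/2}<5$. ∎

The following observation is due to Leamer (1975).

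**Lemma 9.** *Almost surely, no remaining coefficient changes sign along the elimination path.*

**Proof.** Let $\Omega=\Sigma_{\mathbf S}^{-1}$. Removing $i$ replaces $b_j$ by $b_j-\Omega_{ji}b_i/\Omega_{ii}$. We have $|\Omega_{ji}|<\sqrt{\Omega_{ii}\Omega_{jj}}$, and the choice of $i$ gives $|b_i|/\sqrt{\Omega_{ii}}\le|b_j|/\sqrt{\Omega_{jj}}$. The change is therefore smaller than $|b_j|$ in absolute value. ∎

We now give the main construction.

**Lemma 10.** *Let $\lambda,\varepsilon\in(0,1)$. For all sufficiently small $\alpha$ there is a correlation matrix, of some order $d$ and with smallest eigenvalue greater than $\lambda$, such that*
$$\Pr\big(\mathrm{BS}(F)\ne\emptyset\big)\ge d\,\alpha^{\lambda+\varepsilon}.$$

**Proof.** Fix an integer $\ell>5/\varepsilon$ and the constants
$$\gamma=\frac{1-\lambda}\lambda,\qquad\theta_0=\frac1\ell,\qquad r=100\ell^2,\qquad\theta=\frac1{2r+1+1/\gamma},\qquad L=\lceil2/\theta\rceil .$$
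Note that $\ell^2\theta\le1/200$. Let
$$M=\lceil e^{(\lambda+2/\ell)t/2}\rceil,\qquad a=\sqrt{2\log M},\qquad d=\ell M.$$

**Step 1: the vectors.** Take orthonormal vectors $e_1,\dots,e_d,f_0,\dots,f_\ell$. Within the span of the $f_g$, let $\Pi$ be the projection on the orthogonal complement of
$$v=\sqrt{\theta_0}\,f_0+\sqrt\gamma\sum_{g=1}^\ell f_g.$$
Divide $\{1,\dots,d\}$ into groups $1,\dots,\ell$ of size $M$. For $j$ in group $g$, put
$$x_j=e_j+\sqrt\gamma\,\Pi f_g .$$
The Gram matrix is the identity plus a positive semidefinite matrix. Its diagonal entries are equal and smaller than $1+\gamma=1/\lambda$. The associated correlation matrix thus has smallest eigenvalue greater than $\lambda$. We continue with the unnormalized vectors.

**Step 2: the costs.** Let $\eta_j=\langle y,e_j\rangle$ and $w_g=\langle y,f_g\rangle$. These are independent standard Gaussians. For a set $\mathbf S$, let $\mathbf S_g$ be its part in group $g$. Define
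$$H_0=-\frac{w_0}{\sqrt{\theta_0}},\qquad H_g=\sum_{j\in\mathbf S_g}\eta_j-\frac{w_g}{\sqrt\gamma},\qquad\theta_g=\frac1{|\mathbf S_g|+1/\gamma}\qquad(1\le g\le\ell),$$
and
$$\Theta=\sum_{g=0}^\ell\theta_g,\qquad\nu=\frac1\Theta\sum_{g=0}^\ell\theta_gH_g,\qquad c_g=\theta_g(H_g-\nu)\quad(0\le g\le\ell).$$
In particular, $\sum_{g=0}^\ell c_g=0$.

For $f$ in the span of the $f_g$ we have $\|\Pi f\|^2=\min_\mu\|f+\mu v\|^2$. So, up to a term independent of $\mathbf S$ and $b$, the squared error $\|y-\sum_{j\in\mathbf S}b_jx_j\|^2$ equals
$$\sum_{j\notin\mathbf S}\eta_j^2+\sum_{j\in\mathbf S}(\eta_j-b_j)^2+\min_\mu\Big[\theta_0(H_0-\mu)^2+\gamma\sum_{g=1}^\ell\Big(\sum_{j\in\mathbf S_g}b_j-\frac{w_g}{\sqrt\gamma}-\mu\Big)^2\Big].$$
For fixed $\mu$, the terms of group $g$ that involve $b$ or $\mu$ are minimized by $b_j=\eta_j-\theta_g(H_g-\mu)$, with value $\theta_g(H_g-\mu)^2$. The best $\mu$ is then $\nu$. Hence $b_j=\eta_j-c_g$, and
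$$F(\mathbf S)=\text{const}+\sum_{j\in\mathbf S}\eta_j^2-Q(\mathbf S),\qquad Q(\mathbf S)=\min_\mu\sum_{g=0}^\ell\theta_g(H_g-\mu)^2.\tag{3}$$

The coordinate $\eta_j$ enters $z$ only through $z_j$, with coefficient one. Thus $(\Sigma_{\mathbf S}^{-1})_{jj}=\partial b_j/\partial\eta_j$. By (2), the cost of $j\in\mathbf S_g$ is
$$\frac{(\eta_j-c_g)^2}{D_g},\qquad D_g=1-\theta_g+\frac{\theta_g^2}\Theta\in[1-\theta_g,1].\tag{4}$$

By Lemma 9, each index is **positive** or **negative** throughout the path, according to the sign of its coefficient. Let $n_g^+$ and $n_g^-$ count the two kinds in $\mathbf S_g$. Initially, the positive indices of a group are those with $\eta_j>c_g$. By (4), the index removed from a group is always the one with $\eta_j$ closest to $c_g$. Therefore the positive indices of $\mathbf S_g$ always carry the $n_g^+$ largest values of $\eta$ in the original group, and the negative ones carry the $n_g^-$ smallest.

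Call $\mathbf S$ **balanced** if $q_g:=n_g^+-n_g^--1$ is zero for every $g\ge1$. Let $\mathbf S^*$ consist of the index with the largest $\eta$ in each group.

**Step 3: a good event.** Divide $y$ by $a$. This does not change the path, and we use these units until Step 6. Put $\delta=a^{-1/2}$, and let $\mathcal A$ be the event that:

- in each group, the $L$ largest values of $\eta$ are within $\delta$ of $1$, the $L$ smallest are within $\delta$ of $-1$, and the mean is within $\delta$ of $0$;
- $|w_g|\le\delta$ for $1\le g\le\ell$;
- $1\le H_0\le1+\delta$.

By the standard asymptotics of Gaussian extremes, the first two conditions hold with probability tending to one. The third is independent of them and has probability $\exp(-(1+o(1))\theta_0a^2/2)$. Thus
$$\Pr(\mathcal A)=M^{-1/\ell-o(1)}.\tag{5}$$

We show that on $\mathcal A$, for large $M$, the path passes through $\mathbf S^*$. Every $o(1)$ below is uniform over $\mathcal A$ and over the states considered.

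At the full set, $\theta_g\le1/M$ and $\theta_gH_g=o(1)$ for $g\ge1$. So $\nu=1+o(1)$ and $c_g=o(1)$. Every group therefore starts with at least $L$ indices of each sign.

**Step 4: the path reaches a small balanced set.** Consider the condition
$$n_h^+\ge r+1\quad\text{and}\quad n_h^-\ge r\qquad\text{for all }h\ge1.$$
It holds initially. Let $\mathbf S$ be the state just before it first fails. At this state, $\theta_h\le\theta$ for all $h\ge1$. Let $j\in\mathbf S_g$ be the index about to be removed, $s\in\{-1,1\}$ its sign, and $\tau$ the square root of its cost.

Every group $h$ contains both signs, and all $|\eta_i|\le1+o(1)$. So it contains an index with $|b_i|\le1-|c_h|+o(1)$. Also, $(1-x)^{-1/2}\le1+0.51x$ for $0\le x\le1/200$. Since $j$ has least cost, (4) gives
$$\tau\le1-|c_h|+0.51\,\theta_h+o(1)\qquad\text{for all }h\ge1.\tag{6}$$

For a lower bound on $\tau$, split $\mathbf S_g$ into a core and extra indices. The core consists of the $r+1$ largest and the $r$ smallest values, whose sum is $1+o(1)$. Since removing $j$ breaks the condition, all extra indices have sign $-s$. Let $\Delta\ge0$ be the sum of $|b_i|$ over the extra indices.

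We have $(|\mathbf S_g|+1/\gamma)c_g=H_g-\nu$. Subtracting $c_g$ from both sides once for each extra index gives
$$c_g/\theta=1-\nu-s\Delta+o(1).$$
As $\eta_j=s+o(1)$, it follows that
$$\tau\ge|b_j|=1-sc_g+o(1)\ge1+\theta\Delta-\theta|1-\nu|-o(1).\tag{7}$$

We next bound $|1-\nu|$. Let $c^*=\max_{h\ge1}|c_h|$. From $\sum_{h=0}^\ell c_h=0$ we get
$$|1-\nu|\le\ell^2c^*+o(1).$$
So (7) gives $\tau\ge1-c^*/2-o(1)$, while (6) gives $\tau\le1-c^*+0.51\theta+o(1)$. Hence $c^*\le1.02\,\theta+o(1)$, and for large $M$,
$$|1-\nu|\le0.01.\tag{8}$$

Suppose that there is an extra index $i$. Its cost is at least that of $j$, so $\Delta\ge|b_i|\ge|b_j|\ge0.99$ by (7) and (8). Then (7) gives $\tau\ge1+0.98\,\theta-o(1)$, which contradicts (6). There is thus no extra index, and $\theta_g=\theta$.

Since $\theta/\Theta\le\ell\theta\le1/200$, we now have $D_g\le1-0.995\,\theta$. For large $M$,
$$\tau=|b_j|/\sqrt{D_g}\ge(1-0.01\,\theta)(1+0.4975\,\theta)-o(1)\ge1+0.48\,\theta .$$
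Comparing this with (6) yields
$$|c_h|+0.48\,\theta\le0.51\,\theta_h+o(1)\qquad\text{for all }h\ge1.$$
Therefore $\theta_h\ge0.9\,\theta$ and $|c_h|\le0.04\,\theta$.

The first inequality gives $|\mathbf S_h|\le L$. Every remaining $\eta_i$ is then within $o(1)$ of its sign, so $H_h=1+q_h+o(1)$. The two inequalities together give $|H_h-\nu|=|c_h|/\theta_h<0.05$. With (8), this shows $|q_h|<1$. Since $q_h$ is an integer, $\mathbf S$ is balanced.

**Step 5: the path passes through $\mathbf S^*$.** On subsets of the set found in Step 4, we have $Q=Q_0+o(1)$, where
$$Q_0(\mathbf S)=\min_\mu\Big[\theta_0\mu^2+\sum_{g=1}^\ell\theta_g(q_g-\mu)^2\Big].$$
The values of $Q_0$ lie in a finite set that does not depend on $M$, and $Q_0$ vanishes exactly on balanced sets. By (3), the cost of $j$ is
$$1+Q_0(\mathbf S\setminus j)-Q_0(\mathbf S)+o(1).$$
Consequently, for large $M$, whenever some removal produces a balanced set, the removal of least cost does so.

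Suppose that the current set is balanced and differs from $\mathbf S^*$. All group sizes are odd, and some group has at least three members. Every $c_g$ is $o(1)$, so each member of group $g$ costs $1/D_g+o(1)$. If $|\mathbf S_h|=1<|\mathbf S_g|$, then
$$D_g-D_h=(\theta_h-\theta_g)\Big(1-\frac{\theta_g+\theta_h}\Theta\Big)>0 .$$
This difference is bounded away from zero, because the sizes range over a finite set. The next removal therefore occurs in a group with at least three members.

That group still contains an index whose sign is opposite to that of the removed one. Removing it would restore balance, so the following step produces a balanced set. By induction, the path reaches a balanced set with one index per group. This set is $\mathbf S^*$.

**Step 6: backward selection stops by $\mathbf S^*$.** At $\mathbf S^*$ we have $\theta_g=1-\lambda$ and $D_g\le\lambda+1/\ell$ for $g\ge1$. In the original units, every cost there is at least
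$$\frac{(1-o(1))a^2}{\lambda+1/\ell}\ge(1-o(1))\,\frac{\lambda+2/\ell}{\lambda+1/\ell}\;t>t .$$
Hence $\mathrm{BS}(F)\supseteq\mathbf S^*$ on $\mathcal A$. Finally, $(1+1/\ell)(\lambda+2/\ell)<\lambda+5/\ell<\lambda+\varepsilon$. So (5) gives, for small $\alpha$,
$$\frac{\Pr(\mathcal A)}d=M^{-1-1/\ell-o(1)}\ge e^{-(\lambda+\varepsilon)t/2}\ge\alpha^{\lambda+\varepsilon}.\qquad∎$$

**Lemma 11.** *Let $\lambda,\varepsilon\in(0,1)$. For all sufficiently small $\alpha$ and all $m\ge\alpha^{-\lambda-\varepsilon}/2$, there is a correlation matrix of order $m$, with smallest eigenvalue greater than $\lambda$, such that*
$$\Pr\big(|\mathrm{BS}(F)|\ge2m\alpha^{\lambda+\varepsilon}\big)\ge1-\varepsilon/3 .$$

**Proof.** Apply Lemma 10 with $\varepsilon/2$. Since probabilities are at most one, $d\le\alpha^{-\lambda-\varepsilon/2}\le m$ for small $\alpha$. Form a block-diagonal matrix from $\lfloor m/d\rfloor\ge m/(2d)$ copies of that matrix and an identity block.

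The costs in a block depend only on that block. Each block thus follows its own path and stops where it would stop alone. The blocks are independent, so the number of copies left nonempty is binomial, with mean at least
$$\tfrac12m\alpha^{\lambda+\varepsilon/2}=2m\alpha^{\lambda+\varepsilon}\cdot\tfrac14\alpha^{-\varepsilon/2}.$$
The first factor on the right is at least one, and the second tends to infinity. Chebyshev's inequality completes the proof. ∎

### Proof of Theorem 2

For the lower bound, give the predictors the correlation matrix of Lemma 11 and make $T$ independent of them. By Lemma 7, the rate is at least $\alpha^{\lambda+\varepsilon}$ for all small $\alpha$, and $\varepsilon$ is arbitrary.

For the upper bound, let $\Sigma$ be any covariance matrix with diagonal entries at most one and smallest eigenvalue at least $\lambda$. Let $G(F)$ be the largest size of a set in which all costs are at least $t$. Since $(\Sigma_{\mathbf S}^{-1})_{jj}\ge1/\Sigma_{jj}\ge1$, formula (2) shows that all coefficients of such a set satisfy $b_j^2\ge t$. Hence
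$$F(\mathbf S)=b^\top\Sigma_{\mathbf S}b\ge\lambda t|\mathbf S|,$$
and so $G(F)\le N_{\lambda t,0}(F)$.

The function $G$ is bounded and upper semicontinuous. For $\lambda t>1$, Lemmas 7 and 8 give
$$\limsup_n\mathbb EG(F_n)\le\mathbb EG(F)\le5m\sqrt{\lambda t}\,e^{-\lambda t/2}=m\,\alpha^{\lambda+o(1)}.\tag{9}$$
Backward selection returns at most $G(F_n)$ variables. ∎

### Proof of Theorem 3

**The distribution.** Let $m=p-2$, which is at least $p/2$ for small $\alpha$. Take $\Sigma$ from Lemma 11. Let $T,W,\xi$ be independent standard Gaussians, and put
$$C=(1-\lambda)(T+W)+\xi.$$
Let $(X_1,\dots,X_m)\sim N(0,\Sigma)$ be independent of these variables. This is a linear Gaussian model for the graph (1), with zero coefficients on the edges from $C$ and $W$ to the $X_j$. It has the following properties.

- The correlation matrix of the predictors has smallest eigenvalue greater than $\lambda$.
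- Among single predictors, $C$ uniquely minimizes $\sigma^2$. Among additions to $\{C\}$, $W$ uniquely minimizes it.
- For the Gram matrix $\operatorname{Cov}(X\mid C,W)$, we have $\Pr(|\mathrm{BS}(F)|\ge p\alpha^{\lambda+\varepsilon})>1-2\varepsilon/3$.

All three persist under small changes of the edge coefficients and error variances. For the third, this follows from the continuity of the law of $\mathrm{BS}(F)$.

For a fixed directed acyclic graph, the parameters at which a linear Gaussian model is unfaithful have Lebesgue measure zero (Spirtes et al., 2000, Theorem 3.2). We may therefore choose a distribution $P$ that has the three properties and is faithful to (1). Its blanket is $\{C,W\}$, so $P\in\mathcal P(p,2,\lambda)$. We work on the event of Lemma 7(1).

**Part 1.** The variables $W$ and $T$ are independent. So $W$ is dropped in the first iteration with limiting probability $1-\alpha$. Suppose that this happens.

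The variable $C$ is adjacent to $T$ and is never dropped. Each $X_j$ is d-connected to $T$ given any set of other predictors that omits $W$. If the set omits $C$, the path $T\to C\to X_j$ is open. If it contains $C$, the path $T\to C\leftarrow W\to X_j$ is open. The first run thus selects $C$ and all the $X_j$, and the second run selects $W$.

In the backward phase, $C$ and $W$ stay significant. The output is therefore $\{C,W\}\cup\mathrm{BS}(F_n)$. By Lemma 7(2), it contains at least $p\alpha^{\lambda+\varepsilon}$ false positives with limiting probability at least $1-2\varepsilon/3-\alpha$. It remains to take $\alpha_0\le\varepsilon/3$.

**Part 2.** FBS selects $C$ first and $W$ second. Each $X_j$ is significant given $\{C,W\}$ with probability tending to $\alpha$. By the union bound, the forward phase stops there with limiting probability at least $1-\alpha p$. The backward phase keeps both variables. ∎

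### Proof of Theorem 4

Center all variables, standardize the predictors, and work on the event of Lemma 7(1). A blanket variable is dependent with $T$ given any set of other predictors that contains the rest of the blanket. Hence backward selection from a superset of $\mathbf{MB}$ never removes a blanket variable.

**The bound for $\mathrm{FBED}^K$.** We follow the oracle argument of Borboudakis and Tsamardinos. Parents and children of $T$ are never dropped, so they are selected in the first run. If there are none, the blanket is empty. Once all children are selected, no spouse can be dropped, so the second run completes the blanket.

Every variable in the final output is significant given the others. There are thus at most $G(F_n)$ false positives. The matrix $\Sigma=\operatorname{Cov}(\mathbf V\setminus\mathbf{MB}\mid\mathbf{MB})$ has diagonal entries at most one. Its inverse is a principal submatrix of the inverse correlation matrix of $\mathbf V$, so its smallest eigenvalue is at least $\lambda$. The bound now follows from (9).

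**The bound for FBS and $\mathrm{FBED}^K_+$.** It suffices to treat FBS restricted to any candidate set that contains $\mathbf{MB}$, even one that depends on the data. We first bound the time needed to complete the blanket, using the standard greedy estimate (see Das and Kempe, 2011).

Write $\mathbb E[T\mid\mathbf V]=\sum_{j\in\mathbf{MB}}\beta_jV_j$. Let $\mathbf S$ be the current set and suppose that $\mathbf U=\mathbf{MB}\setminus\mathbf S$ is nonempty. Let $R$ be the population residual of $\mathbb E[T\mid\mathbf V]$ on $\mathbf S$. Put
$$B=\sum_{j\in\mathbf U}\beta_j^2,\qquad\mathcal E=\mathbb ER^2=\sigma^2(\mathbf S)-\sigma^2(\mathbf{MB}).$$
The variable $R$ is a linear combination of predictors with coefficients $\beta_j$ on $\mathbf U$. It is also the residual of $\sum_{j\in\mathbf U}\beta_jV_j$ on $\mathbf S$. Therefore
$$\lambda B\le\mathcal E\le kB,\qquad\mathcal E=\sum_{j\in\mathbf U}\beta_j\,\mathbb E[RV_j]\le\sqrt{kB}\,\max_{j\in\mathbf U}|\mathbb E[RV_j]|.$$

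Adding $V_j$ lowers $\mathcal E$ by at least $(\mathbb E[RV_j])^2$. So some candidate lowers it by at least $\mathcal E^2/(kB)\ge\lambda\mathcal E/k$. By Lemma 7(1), the candidate chosen by FBS does at least as well and is significant.

While $\mathbf U$ is unchanged, $\mathcal E$ stays in $[\lambda B,kB]$. At most $(k/\lambda)\log(k/\lambda)$ consecutive selections can thus lie outside the blanket. Hence the blanket is complete after at most
$$s_0=\frac{k^2}\lambda\log\frac k\lambda$$
other variables have been selected.

Each later selection raises $F_n$ by more than $t$. The set $\mathbf S'$ of non-blanket variables at the end of the forward phase therefore satisfies $F_n(\mathbf S')\ge t|\mathbf S'|-ts_0$. The output has at most $N_{t,ts_0}(F_n)$ false positives. This function is bounded and upper semicontinuous, so Lemmas 7 and 8 give the claim. ∎

### Proof of Corollaries 5 and 6

The upper bounds in Corollary 5 follow from Theorem 4, on dividing by $p$ and letting $p\to\infty$. Theorem 3 gives $\mathrm{Rate}(\mathrm{FBED}^K)\ge(1-\varepsilon)\alpha^{\lambda+\varepsilon}$ for every $\varepsilon$ and all small $\alpha$.

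For the other two lower bounds, let all variables be independent. Then $F(\mathbf S)=\sum_{j\in\mathbf S}z_j^2$. In the limit, both FBS and $\mathrm{FBED}^K_+$ return $\{j:z_j^2>t\}$, whose expected size is $\alpha p$.

For Corollary 6, Theorem 4 bounds $\mathrm{FP}(\mathrm{FBED}^K,P)$ by $p^{1-\kappa\lambda+o(1)}$, uniformly in $P$. This tends to zero if $\kappa>1/\lambda$, and Markov's inequality gives part 1. If $\kappa<1/\lambda$, then $p\ge\alpha^{-\lambda-\varepsilon}$ for every sufficiently small fixed $\varepsilon$ and all large $p$. Part 2 follows from Theorem 3 by letting $\varepsilon$ tend to zero slowly with $p$. ∎
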